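# Partial least squares and the limit of certifiable prediction in high-dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample that is too small to train a useful predictor may still prove that one exists. We ask how small an upper confidence bound for the error variance of a Gaussian linear regression can be, if it must be asymptotically valid whatever the number of predictors, their covariance matrix and the coefficients. Up to a polylogarithmic factor in the sample size, the answer for each regression is the prediction error of population partial least squares (PLS), applied after the strong principal components are removed and stopped by an explicit rule. A single bound attains this error uniformly over all centered Gaussian regressions with standardized response. If the error variance is bounded away from zero, no valid rotation-invariant bound does better, and no valid bound of any kind does better on average over rotations of the predictors. If in addition the predictor eigenvalues are bounded away from $0$ and $\infty$ and $n=p^\gamma$, the limit is exactly the error of $k$-component PLS when $2k/(2k+1)<\gamma<(2k+2)/(2k+3)$.

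*Key words and phrases.* Abundant regressions, explained variance, honest confidence bounds, Krylov subspaces.

## 1. Introduction

Partial least squares (PLS) regression began as a calibration algorithm for data with many more predictors than observations [18]. Its population version was described by Helland [11]. Cook, Helland and Su [6] tied it to the envelope model, in which the response depends on the predictors through only a few eigenspaces of their covariance matrix.

High-dimensional studies have mostly asked when the fitted algorithm predicts well. Chun and Keleş [4] found it inconsistent in a model with bounded eigenvalues unless the number of predictors $p$ is small relative to the sample size $n$. Cook and Forzani [5] showed that it can converge at the root-$n$ rate with $n\ll p$, provided that the envelope dimension is fixed and the regression is abundant, so that the eigenvalues carrying the signal grow with $p$. For $p$ proportional to $n$, Lu, Goodhill and Hu [15] showed that PLS can be improved by fitting the same Krylov subspace with a different criterion.

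These results assess PLS as one method among others. They leave open whether its sequence of components has a statistical meaning when no envelope model is assumed. They also say little about signal that lies on eigenvalues too small to be learned, although an investigator deciding whether to collect more data needs to know whether such signal is there.

We show that these two questions have a common answer. The amount of predictability that a sample can certify is the amount achieved by population PLS with a specific number of components. The problem that leads to this answer mentions neither PLS nor envelopes. It asks only for the smallest valid upper confidence bound on the error variance.

The error variance has been studied extensively when the predictor covariance is known or restricted [7, 12, 17]. The closest work is that of Kong and Valiant [13], who allowed an unknown covariance and $n\ll p$. They estimated the moments $\beta^T\Sigma^j\beta$ without bias and combined them through a polynomial chosen from known bounds on the spectrum. They obtained worst-case upper and lower bounds on the sample size, of the form $p^{1-1/\log(1/\epsilon)}$ for accuracy $\epsilon$ in well-conditioned problems. They also showed that, without restrictions, estimation requires a sample of order $p$. Lu [14] found worst-case rates for linear functionals with bounded condition number and $p\asymp n$.

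One-sided inference can survive where two-sided inference fails, as Donoho [8] showed for functionals of a density. Taking that view lets us drop all restrictions on the covariance matrix and find the limit for each regression separately, rather than for the worst member of a class.

Section 2 reviews population PLS and Section 3 states the objective. Section 4 introduces the stopping rule. The two main theorems are in Section 5, along with their consequences for the settings of [4, 5]. They apply to Gaussian regressions and match up to a polylogarithmic factor in $n$. The lower bound also requires an error variance bounded away from zero, and it concerns rotation-invariant procedures or averages over rotations. Section 6 discusses these restrictions. All proofs are in the Appendix.

## 2. PLS review

Let $\mathcal P$ denote the collection of all regressions
$$y=\beta^TX+\epsilon,\qquad X\in\mathbb R^p,\quad p\ge1,$$
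in which $(y,X)$ is nonsingular normal with mean zero, $\epsilon$ is independent of $X$, and $\operatorname{var}(y)=1$. Write $\Sigma=\operatorname{var}(X)$, $\sigma=\operatorname{cov}(X,y)$ and $\tau^2=\operatorname{var}(\epsilon)$. The data are $n$ independent copies of $(y,X)$, collected in $Y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for absolute constants that may change from line to line.

The Krylov scores are
$$t_j=(\Sigma^{j-1}\sigma)^TX,\qquad j=1,2,\dots.$$
Population PLS with $k$ components is the linear regression of $y$ on $t_1,\dots,t_k$ [11].

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$ and let $z_1,\dots,z_p$ be the standardized principal components. We treat the error as one more component, $z_0=\epsilon/\tau$, with eigenvalue $\lambda_0=0$. Then
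$$y=\sum_{a=0}^pb_az_a,\qquad t_j=\sum_{a=0}^pb_a\lambda_a^jz_a,$$
where $b_0=\tau$ and $\sum b_a^2=1$. The *signal measure* is the probability measure
$$\nu=\sum_{a=0}^pb_a^2\,\delta_{\lambda_a}.$$
Its mass at zero is $\tau^2$, and its number of positive atoms is the envelope dimension. The eigenvalues and $\nu$ determine the regression up to a rotation of $X$.

The correspondence $y\leftrightarrow1$, $t_j\leftrightarrow x^j$ turns covariances into inner products in $L^2(\nu)$. This is the familiar link between PLS and orthogonal polynomials [1, 9].

## 3. Objective

A statistic $U$, possibly randomized, is an *honest bound at level* $\alpha$ if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P(U<\tau^2)\le\alpha .$$
Such a bound certifies that some predictor has mean squared error at most $U$, or equivalently that $R^2\ge1-U$. We want to know how small it can be at a given regression.

A procedure that happens to guess $\beta$ can verify its guess with a small sample, so some restriction is needed. Call $U$ *invariant* if it is unchanged when $\mathbf X$ is replaced by $\mathbf XO$ with $O$ orthogonal. The fitted values and cross-validation errors of PLS, ridge regression and principal component regression all have this property.

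Let $\bar P$ denote the law of $(\mathbf XO,Y)$ when the data come from $P$ and $O$ is an independent, uniformly distributed orthogonal matrix. We state lower bounds under $\bar P$. For an invariant statistic they therefore hold under $P$ itself. For any other statistic they hold on average over rotations.

## 4. Overarching considerations

### 4.1. Strong and weak components

Define the effective number of predictors at scale $s>0$ by
$$\mathcal N(s)=\sum_{a=1}^p\min(1,\lambda_a^2/s^2).$$
For $0<N<p$ there is a unique $s_N>0$ with $\mathcal N(s_N)=N$. At sample size $N$, we call a principal component *strong* if its eigenvalue exceeds $s_N$ and *weak* otherwise. Because $s^2\mathcal N(s)$ is nondecreasing,
$$s_N\ge(N'/N)^{1/2}s_{N'}\qquad\text{for }N\le N'<p. \tag{4.1}$$

### 4.2. The stopping rule

Let $X_{>s}$ denote the principal components with eigenvalue greater than $s$, and let $\nu_s$ be the restriction of $\nu$ to $[0,s]$. Define
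$$\tau_k^2(s)=\operatorname{var}(y\mid X_{>s},t_1,\dots,t_k)=\min_{\deg r\le k,\ r(0)=1}\int r^2\,d\nu_s, \tag{4.2}$$
$$h_k^2(s)=\operatorname{var}(t_k\mid X_{>s},y,t_1,\dots,t_{k-1})=\min_{\pi\text{ monic},\ \deg\pi=k}\int\pi^2\,d\nu_s .$$
The first quantity is the error of $k$-component PLS after $X_{>s}$ has been regressed out. The second measures how much of the $k$th score is new. It is related to the variance inflation factors of the Krylov scores, which Cook and Forzani [5] need to control. Here no condition is placed on it.

Since $x\pi(x)$ is monic when $\pi$ is, the ratio $h_k^2(s)/s^{2k}$ is nonincreasing in $k$. For $1<N<p$, set
$$k(N)=\max\{k\ge1:\ h_k^2(s_N)\ge s_N^{2k}N^{-1/2}\},$$
with $k(N)=0$ if the set is empty. Our benchmark is
$$V(N)=\tau^2_{k(N)}(s_N).$$
For $N\ge p$, set $V(N)=\tau^2$. In all cases $\tau^2\le V(N)\le1$.

### 4.3. Properties of the stopped algorithm

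It is classical that (4.2) is the largest mass at zero compatible with the moments of $\nu_s$ up to order $2k$; see [3, 9] for the underlying quadrature theory. The next proposition is a version for moments that are known only approximately. For a polynomial $f=\sum f_jx^j$, write $\|f\|_\varrho=\sum|f_j|\varrho^j$.

**Proposition 1.** *Let $1<N<p$ and $k=k(N)$, and scale $X$ so that $s_N=1$.*

(i) *$k\le\frac12\log N$.*

(ii) *The polynomial $r$ attaining $V(N)$ in (4.2) satisfies $\|r^2\|_\varrho\le e^2(k+1)\sqrt N$ whenever $k\varrho\le1$.*

(iii) *Suppose that $V(N)>\tau^2$, and let $L\ge1$. Then $\nu_1$ has at least $k+1$ positive atoms. Moreover, there is a measure $\tilde\nu$ on $[0,4L]$, with the same total mass as $\nu_1$ and exactly $k+1$ positive atoms, such that*
$$\tilde\nu(\{0\})\ge\max\Big\{\tau^2,\ V(N)-\frac1{L\tau^2}\Big\},\qquad \Big|\int x^j\,d(\tilde\nu-\nu_1)\Big|\le\frac{(4L)^j}{\sqrt N}\quad(j\ge1).$$

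Part (ii) says that the benchmark is insensitive to small errors in the moments. Part (iii) says that such errors can hide whatever signal PLS has not yet extracted.

## 5. Asymptotic results

### 5.1. The limit of certification

The first theorem places no condition on $p$, $\Sigma$ or $\beta$.

**Theorem 1.** *There is a randomized invariant statistic $U$ such that, as $n\to\infty$,*
$$\inf_{P\in\mathcal P}P\Big\{\tau^2\le U\le V(N)+\frac1{\log n}\ \text{ for all }1<N\le\frac n{\log^{25}n}\Big\}\to1 .$$

Thus $U$ is honest at level $0$, and it attains the PLS error without being told the threshold or the number of components. The second theorem shows that this is all that can be certified.

**Theorem 2.** *Fix $\tau_*\in(0,1)$ and let $N=n\log^{25}n$.*

I. *For all large $n$ and every $P\in\mathcal P$ with $\tau\ge\tau_*$, there is a regression $P'\in\mathcal P$ with the same number of predictors and error variance at least $V(N)-1/\log n$, such that the total variation distance between $\bar P$ and $\bar P'$ is $O(1/\log n)$, uniformly in $P$.*

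II. *If $U$ is any honest bound at level $\alpha$, then*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ \tau\ge\tau_*}\bar P\Big\{U<V(N)-\frac1{\log n}\Big\}\le\alpha .$$

Together, the theorems give optimality at each regression with $\tau\ge\tau_*$. With $n\log^{51}n$ observations, the statistic of Theorem 1 reaches, within $o(1)$, the limit that Theorem 2 sets for every honest invariant bound based on $n$ observations. This includes bounds designed with that particular regression in mind.

Theorem 2 rests on the following finite-sample inequality. It shows that the data depend on the weak part of $\nu$ essentially through its moments, with information decreasing geometrically in the order of the moment.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $P,P'\in\mathcal P$ have $p$ predictors each, error variances at least $\tau_*^2$, and signal measures $\nu,\nu'$ that agree on $(s,\infty)$. Suppose that they share $p-q$ eigenvalues, that their other eigenvalues are at most $s$, and that the shared eigenvalues contribute at least $\Gamma$ to $\mathcal N(s)$. Let $m\ge1$, $n\ge4$ and*
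$$\psi=\frac{C_0m^2n}{\tau_*^2\Gamma},\qquad \Delta_j=\int(x/s)^j\,d(\nu'-\nu).$$
*If $\psi\le1/4$, then*
$$\mathrm{TV}(\bar P,\bar P')\le C\Big\{\frac m{\tau_*^2}\sum_{j=1}^m\sqrt{n\psi^j}\,|\Delta_j|+\Big(\frac{m^2}{\tau_*^2}+q\Big)\sqrt{n\psi^{m+1}}+q\sqrt\psi\Big\}.$$

### 5.2. Bounded and abundant signals

When the dimensions and eigenvalues grow polynomially, the logarithmic factors matter only at critical exponents. Elsewhere the theorems give an exact limit. In the next result, $\delta$ measures the abundance of the weak signal.

**Corollary 1.** *Fix $c\in(0,1)$, $\gamma>0$ and $\delta\ge0$ with $\gamma+2\delta<1$. Let $n=p^{\gamma+o(1)}$ and let $\tau$ be bounded away from zero. Suppose that all but at most $\sqrt n$ eigenvalues of $\Sigma$ lie in $[c,1/c]$, and that each positive atom of $\nu$ lies in $[cp^\delta,p^\delta/c]$ or in $[\sqrt p,\infty)$. Let $\tau_k^2$ be the error of $k$-component PLS after the components with eigenvalue at least $\sqrt p$ are regressed out, and put*
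$$k_*=\frac{\gamma}{2(1-\gamma-2\delta)} .$$
*Then, for $N=n^{1+o(1)}$ and a fixed integer $k\ge0$:*

(i) *If $k<k_*$, then $V(N)\le\tau_k^2+o(1)$.*

(ii) *If $k+1>k_*$, then $V(N)\ge\tau_k^2$ for all large $p$.*

*In particular, if $k<k_*<k+1$, the statistic of Theorem 1 satisfies $U=\tau_k^2+o_p(1)$. For each $\varepsilon>0$, an honest invariant bound at level $\alpha$ then falls below $\tau_k^2-\varepsilon$ with probability at most $\alpha+o(1)$.*

Suppose first that all eigenvalues lie in $[c,1/c]$, as in the setting of Chun and Keleş [4]. For $\gamma<2/3$ no fixed positive $R^2$ can be certified. For $2/3<\gamma<4/5$ the limit is the $R^2$ of one-component PLS, for $4/5<\gamma<6/7$ it is that of two-component PLS, and so on.

Throughout this range the usual fitted predictors are useless. If $\hat\beta$ lies in the row space of $\mathbf X$, the Cauchy–Schwarz inequality bounds the squared correlation of $y$ and $\hat\beta^TX$ at a new observation by $\|\mathbf X\sigma\|^2/\lambda_{\min}(\mathbf X\Sigma\mathbf X^T)$. This is $O_p(n/p)$ by Lemma 1 of the Appendix.

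Next, within the setting of the corollary, suppose that the envelope has fixed dimension $d$ and eigenvalues of order $p^\delta$. Cook and Forzani [5] obtain consistent prediction when $\gamma>1-\delta$, under their condition on collinearity. By part (i), the whole of $R^2$ is already certified when
$$\gamma>\frac{2d}{2d+1}(1-2\delta).$$

### 5.3. Compound symmetry

Suppose that the predictors have unit variances and a fixed common correlation in $(0,1)$, as in [5, Section 4.6], with $\tau$ bounded away from zero. There is one strong component, the average of the predictors, and one weak eigenspace. By Corollary 1, only the variance explained by the average can be certified when $\gamma<2/3$. When $2/3<\gamma<1$, the variance explained by contrasts is certified as well.

## 6. Discussion

### 6.1. Population and sample PLS

The theorems identify the limit with the population algorithm. They do not claim that the training or validation error of sample PLS attains it. The statistic in Theorem 1 solves the PLS problem (4.2) with unbiased moment estimates and a penalty for their uncertainty. It is built for the proof and is not recommended for moderate samples.

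### 6.2. The logarithmic gap

The exponent $25$ has not been optimized. If $V$ changes appreciably between $n/\log^{25}n$ and $n\log^{25}n$, the theorems only bracket the limit. This can happen at the critical exponents of Corollary 1.

### 6.3. Normality and invariance

Theorem 2 applies also to bounds that are honest over any larger family of distributions. Theorem 1 uses normality throughout. Procedures that exploit a preferred coordinate system, such as sparse methods, can beat $V$ at special orientations. Theorem 2 shows that they cannot do so on average.

## Appendix: Proofs

Throughout Sections A.4 and A.5, $m=\lceil\log n\rceil$, $L=\lceil\log^2n\rceil$, and $n$ is large.

### A.1. Proof of Proposition 1

We use the standard theory of orthogonal polynomials and Jacobi matrices [3, 9], and we omit the argument $s=1$. Let $\nu_1$ have $d$ positive atoms and total mass $h_0^2$. Its monic orthogonal polynomials $\pi_0,\dots,\pi_d$ have norms $h_j>0$ and zeros in $[0,1]$. Also $h_{d+1}=0$, so $k\le d$, and $\tau_d^2=\tau^2$. Expanding $r$ in this basis shows that, for any $k\le d$, the minimum and minimizer in (4.2) are given by
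$$\tau_k^{-2}=\sum_{j=0}^k\frac{\pi_j(0)^2}{h_j^2},\qquad r=\tau_k^2\sum_{j=0}^k\frac{\pi_j(0)\,\pi_j}{h_j^2}. \tag{A.1}$$

Parts (i) and (ii) are trivial if $k=0$, so let $k\ge1$ for those parts.

(i) The monic Chebyshev polynomial of degree $k$ on $[0,1]$ has supremum norm $2^{1-2k}$. Hence $N^{-1/2}\le h_k^2\le4^{-k}$.

(ii) For $j\le k$ we have $h_j\ge N^{-1/4}$ and $\|\pi_j\|_\varrho\le(1+\varrho)^j\le e$. By (A.1) and Cauchy–Schwarz,
$$\|r\|_\varrho\le eN^{1/4}\tau_k^2\sum_{j\le k}|\pi_j(0)|/h_j\le eN^{1/4}\sqrt{k+1}.$$
The norm is submultiplicative, which gives the claim.

(iii) Since $\tau_k^2>\tau^2$, we have $k+1\le d$. Consider the law of $\pm\sqrt x$, where $x$ has law $\nu_1/h_0^2$ and the sign is independent and fair. It has $2d+1$ atoms in $[-1,1]$. Its Jacobi matrix has zero diagonal and off-diagonal entries $\sqrt{c_1},\dots,\sqrt{c_{2d}}$, with $0<c_i\le1$. Its monic orthogonal polynomials satisfy $Q_{i+1}(u)=uQ_i(u)-c_iQ_{i-1}(u)$ and $Q_{2j}(u)=\pi_j(u^2)$. Therefore
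$$h_j^2=h_0^2\,c_1\cdots c_{2j},\qquad \frac{\pi_j(0)^2}{h_j^2}=\frac1{h_0^2}\prod_{i=1}^j\frac{c_{2i-1}}{c_{2i}}. \tag{A.2}$$

Form the Jacobi matrix of order $2k+3$ with zero diagonal and squared off-diagonal entries
$$c_1,\ \dots,\ c_{2k+1},\ Lc_{2k+2}.$$
Its spectral measure at the first coordinate is symmetric and has $2k+3$ atoms in $[-2\sqrt L,2\sqrt L]$. Let $\tilde\nu$ be $h_0^2$ times its image under $u\mapsto u^2$. Then $\tilde\nu$ has an atom at zero and $k+1$ positive atoms. Applying (A.1) and (A.2) to $\tilde\nu$ gives
$$\tilde\nu(\{0\})^{-1}=\tau_k^{-2}+L^{-1}(\tau_{k+1}^{-2}-\tau_k^{-2}).$$
Thus $\tilde\nu(\{0\})\ge\tau_{k+1}^2\ge\tau^2$ and $\tau_k^2-\tilde\nu(\{0\})\le1/(L\tau^2)$.

The $j$th moment of either measure is $h_0^2$ times the first diagonal entry of the $2j$th power of its Jacobi matrix. That entry is a sum over at most $4^j$ nearest-neighbor walks from $0$ to $0$ on the nonnegative integers. Each upward step to level $i$ contributes the $i$th squared off-diagonal entry as a factor.

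Walks that stay below level $2k+2$ contribute equally to both moments. Any other walk contributes between $0$ and $L^jc_1\cdots c_{2k+2}$ to each entry. The moments therefore differ by at most $(4L)^jh_{k+1}^2<(4L)^jN^{-1/2}$. ∎

### A.2. Two lemmas on Gaussian matrices

We use four published facts. In them, Gaussian matrices and vectors have independent standard normal entries.

**(F1)** If $Z$ is $j\times J$ with $J\ge j+4$, then for $t\ge1$,
$$P\{\|Z^\dagger\|\ge te\sqrt J/(J-j+1)\}\le t^{-(J-j+1)},$$
where $Z^\dagger$ is the pseudoinverse [10, Proposition 10.4].

**(F2)** If $Z$ has $j$ rows, then $E\|ZB\|\le\sqrt j\|B\|+\|B\|_F$, and $\|ZB\|$ exceeds its mean by $t\|B\|$ with probability at most $e^{-t^2/2}$ [10, Propositions 10.1 and 10.3].

**(F3)** The Gaussian Poincaré inequality: $\operatorname{var}f(g)\le E\|\nabla f(g)\|^2$.

**(F4)** Let $\mathcal V$ be a smooth bounded vector field with bounded derivative, and put $\mathcal V^*=\langle g,\mathcal V(g)\rangle-\operatorname{div}\mathcal V(g)$. For smooth bounded $F$ with polynomially bounded gradient,
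$$E(\mathcal V^*F)=E\langle\mathcal V,\nabla F\rangle,\qquad E(\mathcal V^*)^2\le E\|\mathcal V\|^2+E\|\nabla\mathcal V\|_F^2$$
[16, Section 1.3].

**Lemma 1.** *Let the $g_a$ be independent $N(0,I_j)$ vectors, $j\ge4$, and let $c_a\in[0,1]$ have sum $\Gamma\ge2j$. Then $E\,\lambda_{\min}(\sum c_ag_ag_a^T)^{-2}\le C/\Gamma^2$.*

*Proof.* Decrease the $c_a$ until their sum is $J=\lfloor\Gamma\rfloor$. This can only increase the expectation. The vector $(c_a)$ is now a convex combination of zero–one vectors with $J$ ones. Since $\lambda_{\min}^{-2}$ is convex on positive definite matrices, it suffices to bound $E\|Z^\dagger\|^4$ for a $j\times J$ Gaussian matrix. By (F1), $P(\|Z^\dagger\|\ge2et/\sqrt J)\le t^{-5}$, so $E\|Z^\dagger\|^4\le C/J^2$. ∎

The next lemma bounds the information about a shift of the Gram matrix when the response is held fixed.

**Lemma 2.** *Let $Z$ be a Gaussian matrix with $n\ge4$ rows and let $g_0$ be an independent Gaussian $n$-vector. Let $\Lambda=\operatorname{diag}(\lambda_a)>0$ satisfy $\Gamma:=\sum\min(1,\lambda_a^2)\ge2n$. Let $\|b\|\le1$ and $0<\vartheta\le1$. For symmetric $\Omega$ and $\xi\in\mathbb R^n$, put*
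$$F=\exp\{i\operatorname{tr}(\Omega Z\Lambda Z^T)+i\xi^T(Zb+\vartheta g_0)\}.$$
*There is a real $n\times n$ matrix $W=W(Z,g_0)$ such that, for all $\Omega$, $\xi$ and fixed $M$,*
$$E(WF)=2i\Omega\,E(F),\qquad E\{\operatorname{tr}(M^TW)\}^2\le\frac{C\|M\|_F^2}{\vartheta^2\Gamma}.$$

*Proof.* Let $\Lambda_1=\operatorname{diag}\min(1,\lambda_a)$ and $\Lambda_2=\Lambda_1\Lambda^{-1}$. Both have norm at most $1$. Put $Q=Z\Lambda_1$ and $H=(QQ^T+\varepsilon I)^{-1}$ with $\varepsilon>0$. Define a vector field on the space of $(Z,g_0)$ by
$$\mathcal V_M=\big(MHQ\Lambda_2,\ -\vartheta^{-1}MHQ\Lambda_2b\big).$$
It is smooth and bounded, with bounded derivative. Along this field, $Zb+\vartheta g_0$ has derivative zero, and $Z\Lambda Z^T$ has derivative $MHQQ^T$ plus its transpose. Since $\mathcal V_M^*$ is linear in $M$, it equals $\operatorname{tr}(M^TW_\varepsilon)$ for some matrix $W_\varepsilon$. By (F4),
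$$E\{\operatorname{tr}(M^TW_\varepsilon)F\}=2iE\{\operatorname{tr}(\Omega MHQQ^T)F\}. \tag{A.3}$$

We have $\|HQ\|^2\le\|H\|$, $0\le Q^THQ\le I$ and
$$d(HQ)=H\,dZ\,\Lambda_1(I-Q^THQ)-HQ\Lambda_1\,dZ^THQ .$$
A linear map $dZ\mapsto A_1\,dZ\,A_2$ or $dZ\mapsto A_1\,dZ^TA_2$ has Frobenius norm $\|A_1\|_F\|A_2\|_F$. Hence the derivative of $MHQ$ has Frobenius norm at most $\|M\|_F\|H\|(\sqrt\Gamma+\sqrt n)$. By (F4) and Lemma 1,
$$E\{\operatorname{tr}(M^TW_\varepsilon)\}^2\le(1+\vartheta^{-2})\|M\|_F^2\big(E\|H\|+4\Gamma E\|H\|^2\big)\le\frac{C\|M\|_F^2}{\vartheta^2\Gamma},$$
uniformly in $\varepsilon$.

Let $W$ be a weak $L^2$ limit of $W_\varepsilon$ along a sequence $\varepsilon\to0$. It obeys the same bound. Since $HQQ^T\to I$ boundedly and almost surely, (A.3) gives the required identity. ∎

### A.3. Proof of Proposition 2

Take $s=1$. Given the data, the law of $\mathbf XO$ depends only on $K=\mathbf X\mathbf X^T$, so it suffices to compare the laws of $(K,Y)$. With $w_a=b_a^2$ and independent Gaussian $n$-vectors $g_a$, we may write
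$$K=\sum_a\lambda_ag_ag_a^T,\qquad Y=\sum_a\sqrt{w_a}\,g_a ,$$
where the sums include $a=0$. Put $J=2i\Omega$ and $R_a=(I-\lambda_aJ)^{-1}$. Then $F=\exp\{i\operatorname{tr}(\Omega K)+i\xi^TY\}$ has expectation
$$\Phi=\prod_a\det(I-\lambda_aJ)^{-1/2}\exp(-w_a\xi^TR_a\xi/2).$$
If $F_a$ is the factor of $F$ that involves $g_a$, Gaussian integration also gives
$$E(g_aF_a)=i\sqrt{w_a}R_a\xi\,EF_a,\qquad E(g_ag_a^TF_a)=R_a\,EF_a\ \text{ if }w_a=0. \tag{A.4}$$

*Paths.* Add $q$ coordinates with $\lambda_a=w_a=0$, which leaves $(K,Y)$ unchanged. We pass from $P$ to $P'$ in three stages.

1. Raise the added eigenvalues, one at a time, to the unshared eigenvalues of $P'$.
2. Move all the weights $w_a$, including $w_0$, linearly to their values under $P'$. Only weights with $\lambda_a\le1$ need to change.
3. Lower the unshared eigenvalues of $P$, which now have zero weight, to zero, one at a time.

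Each move has a parameter $\theta\in[0,1]$. Suppose that, for $0<\theta<1$, we have $\partial_\theta\Phi=E(\mathcal S_\theta F)$, where $\mathcal S_\theta$ does not depend on $(\Omega,\xi)$. Suppose also that $E|\mathcal S_\theta|\le B(\theta)$, with $B$ continuous on $(0,1)$. Fourier inversion then gives $|\partial_\theta Ef(K,Y)|\le B(\theta)\sup|f|$ for smooth compactly supported $f$. The move therefore changes the law by at most $\int_0^1B$ in total variation. We construct such a variable for each move.

*Blocks.* Assign the shared coordinates successively to $m+2$ blocks, each time choosing the block with the smallest current sum of $\min(1,\lambda_a^2)$. For $C_0$ large, the condition $\psi\le1/4$ ensures that each final sum is at least
$$\frac{\Gamma}{m+2}-1\ge\frac\Gamma{2(m+2)}\ge2n .$$
Write $\sqrt{w_0}\,g_0$ as $\vartheta$ times a sum of $m+4$ independent Gaussian vectors, where $\vartheta^2=w_0/(m+4)\ge\tau_*^2/(m+4)$. Give one vector to each block and call the remaining two $g'$ and $g''$.

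Lemma 2 provides independent matrices $W_1,\dots,W_{m+2}$, one for each block. For $C_0$ large and fixed $M$,
$$E\{\operatorname{tr}(M^TW_l)\}^2\le\frac\psi n\|M\|_F^2,\qquad E\|MW_l\|_F^2\le\psi\|M\|_F^2 . \tag{A.5}$$
The second inequality follows by applying the first to each entry of $MW_l$.

The function $F$ factors over the blocks and the remaining independent vectors. Inside an expectation against $F$, a factor $W_l$ may therefore be replaced by $J$, and $g'$ or $g''$ by $i\vartheta\xi$, provided that each block and vector is used at most once.

*Moving an eigenvalue.* Let $\lambda_a=x\in[0,1]$ vary, with $w_a=0$. This coordinate is in no block. Then
$$2\partial_x\Phi=\operatorname{tr}(JR_a)\Phi=\Big\{\sum_{j=1}^mx^{j-1}\operatorname{tr}J^j+x^m\operatorname{tr}(J^{m+1}R_a)\Big\}\Phi .$$
By (A.4), this is the expectation of $F$ times
$$\sum_{j=1}^mx^{j-1}\operatorname{tr}(W_1\cdots W_j)+x^mg_a^TW_1\cdots W_{m+1}g_a .$$
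By (A.5), the $j$th trace has second moment at most $\psi^j$. The final quadratic form has second moment at most $n^{-1}\psi^{m+1}E\|g_a\|^4=(n+2)\psi^{m+1}$. Stages 1 and 3 thus cost at most $Cq(\sqrt\psi+\sqrt{n\psi^{m+1}})$.

*Moving the weights.* Let $\dot w_a$ be the total change in $w_a$. Since $\sum\dot w_a=0$, expanding $R_a$ to order $m$ gives
$$-2\partial_\theta\Phi=\Big\{\sum_{j=1}^m\Delta_j\,\xi^TJ^j\xi+\sum_{a\ne0}\dot w_a\lambda_a^{m+1}\xi^TJ^{m+1}R_a\xi\Big\}\Phi. \tag{A.6}$$
For the first sum,
$$\xi^TJ^j\xi\,\Phi=-\vartheta^{-2}E(g'^TW_1\cdots W_jg''\,F),\qquad E(g'^TW_1\cdots W_jg'')^2\le n\psi^j .$$

Split the second sum into $m+3$ parts, one for each block and one for the coordinates in no block. For a given part, let $\Pi$ be a product of $m+1$ matrices $W_l$ from distinct blocks other than that part. Let
$$\tilde g=\sum\dot w_a\lambda_a^{m+1}w_a^{-1/2}g_a,$$
summed over the coordinates of the part with $\dot w_a\neq0$. By (A.4), the part contributes $-\vartheta^{-1}E(g'^T\Pi\tilde g\,F)$ to (A.6).

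Along the path, $w_a\ge\min(\theta,1-\theta)|\dot w_a|$, and $\sum|\dot w_a|\le2$. Hence $\tilde g$ is a spherical normal vector with coordinate variance at most $2/\min(\theta,1-\theta)$. It is independent of $g'$ and $\Pi$, so
$$E(g'^T\Pi\tilde g)^2\le\frac{2n\psi^{m+1}}{\min(\theta,1-\theta)} .$$
The square root of this bound is integrable in $\theta$. Adding the contributions, and using $\vartheta^{-1}\le\vartheta^{-2}\le5m/\tau_*^2$, completes the proof. ∎

### A.4. Proof of Theorem 2

If $V(N)=\tau^2$, take $P'=P$. Otherwise $N<p$. Let $\tilde\nu$ be the measure of Proposition 1(iii), returned to the original units, and put $q=k(N)+1=O(\log n)$.

At least $q$ eigenvalues of $\Sigma$ are at most $s_N$. Replace $q$ of them by the positive atoms of $\tilde\nu$. Let $P'$ be a regression with this spectrum and with signal measure $\nu-\nu_{s_N}+\tilde\nu$. Its error variance is at least $\tau_*^2$ and at least $V(N)-1/(L\tau_*^2)\ge V(N)-1/\log n$.

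Apply Proposition 2 with $N_1=nL^3$ and $s=s_{N_1}$. By (4.1), $s\ge4Ls_N$. The two regressions therefore differ only on $[0,s]$, and $|\Delta_j|\le N^{-1/2}$ for all $j$. The shared eigenvalues contribute at least $N_1-q$ to $\mathcal N(s)$, so we may take $\Gamma=N_1/2$. This gives $\psi=O(\log^{-4}n)$.

The first term in the bound is $O(m\sqrt{n/N})$. The second decreases faster than any power of $n$, since $m\ge\log n$ and $\psi\to0$. The third is $O(1/\log n)$. This proves part I.

Every rotation of $P'$ has the same error variance $\tau'^2$. For an honest bound,
$$\bar P\{U<V(N)-1/\log n\}\le\bar P'(U<\tau'^2)+\mathrm{TV}(\bar P,\bar P')\le\alpha+o(1),$$
uniformly in $P$. This proves part II. ∎

### A.5. Proof of Theorem 1

If $p\le n/2$, let $U$ be the unbiased least squares estimate of $\tau^2$ plus $n^{-1/4}$. The conclusion follows from Chebyshev's inequality and $V\ge\tau^2$. From now on let $p>n/2$, and put
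$$\ell=\lfloor n/L^4\rfloor,\qquad n_1=(L+1)\ell+1 .$$
Each operation below uses fresh observations.

As in [13], we estimate moments without bias by chaining independent samples. Large eigenvalues would make such estimates useless, so we remove the strong components at every step, in a way that barely disturbs the weak ones.

Identify a linear function of $(y,X)$ with its coefficient vector $v\in\mathbb R^{p+1}$ in terms of $z=(z_0,\dots,z_p)^T$. Thus $y$ corresponds to $b=(b_a)$. Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_p)$. If observation $i$ has coordinates $z^{(i)}$, the function $X\mapsto X_i^TX$ corresponds to $\Lambda z^{(i)}$. We only form linear combinations of these functions and evaluate them at observations. The construction therefore depends on the data only through $(K,Y)$, and is invariant.

**Step 1: choosing a scale.** Let $\ell_0=\lfloor\ell/4\rfloor$ and take $\ell_0$ reference observations. Given these, their inner products with a new $X$ have covariance matrix $\Psi=\sum\lambda_a^2g_ag_a^T$, where the $g_a$ are independent Gaussian $\ell_0$-vectors. Let $\hat\Psi$ be the sample version from $n_1$ further observations, and put
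$$s^2=L\,\lambda_{\min}(\hat\Psi)/\ell_0 .$$
Since $\ell_0/n_1\to0$, the usual bounds on the extreme eigenvalues of a Wishart matrix give $\Psi/2\le\hat\Psi\le2\Psi$ with probability tending to one.

Apply Lemma 1 with $c_a=\min(1,\lambda_a^2/s_{2\ell_0}^2)$. By Markov's inequality, $\lambda_{\min}(\Psi)\ge2\ell_0s_{2\ell_0}^2/L$ with probability at least $1-C/L^2$.

In the other direction, at most $\ell_0/2$ eigenvalues exceed $s_{\ell_0/2}$. Evaluating $\Psi$ at a unit vector orthogonal to the corresponding $g_a$, and depending only on them, gives $E\lambda_{\min}(\Psi)\le\ell_0s_{\ell_0/2}^2/2$. Markov's inequality now shows that, with probability tending to one uniformly,
$$s_{2\ell_0}\le s\le Ls_{\ell_0/2}. \tag{A.7}$$
We condition on a value of $s$ satisfying (A.7). Then $\mathcal N(s)\le\ell/2$. Put $B=\Lambda/s=\operatorname{diag}(B_a)$.

**Step 2: three random operators.** Using $n_1$ observations, define
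$$Sv=Bv',\qquad v'=n_1^{-1}\sum_iz^{(i)}z^{(i)T}v .$$
Here $Ev'=v$ and $\operatorname{var}(v')\le2\|v\|^2I/n_1$.

Next take $\ell$ reference observations, with coordinates in the rows of $Z$. On $n_1$ further observations, regress $v^Tz$ by least squares on the vector $ZBz$ plus independent artificial $N(0,\ell I_\ell)$ noise. If $\hat c$ is the coefficient vector, define
$$Av=BZ^T\hat c,\qquad D=I-A .$$
These maps are linear in $v$. Let $R=(I+BZ^TZB/\ell)^{-1}$. Given $Z$, the regressors are normal with covariance $ZB^2Z^T+\ell I$, and the residual variance is $v^TRv$. The mean and variance formulas for normal least squares give
$$E(Av\mid Z)=(I-R)v,\qquad \operatorname{var}(Av\mid Z)=\frac{v^TRv}{L\ell}(I-R). \tag{A.8}$$
Since $0\le R\le I$ and $\operatorname{tr}(I-R)\le\ell$,
$$E(\|Av\|^2\mid Z)\le\|v\|^2,\qquad E(\|Dv\|^2\mid Z)\le(1+L^{-1})v^TRv. \tag{A.9}$$

Let $\zeta=\|BR^{1/2}\|$. We claim that
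$$E\zeta^4\le C,\qquad E\operatorname{tr}(BRB)\le C\ell . \tag{A.10}$$
The argument follows the analysis of randomized range finders in [10]. Use subscripts $+$ and $-$ for the coordinates with $B_a>1$ and $B_a\le1$. There are at most $\ell/2$ of the first kind, and $\|B_-\|_F^2\le\ell/2$.

Now $\zeta$ is the maximum of $\|Bu\|$ subject to $\|u\|^2+\|ZBu\|^2/\ell\le1$. Under this constraint, $\|B_-u_-\|\le1$ and $\|Z_+B_+u_+\|\le\sqrt\ell+\|Z_-B_-\|$. Hence
$$\zeta\le1+\|Z_+^\dagger\|\big(\sqrt\ell+\|Z_-B_-\|\big).$$
After adding columns to $Z_+$ until it has $\lfloor\ell/2\rfloor$, Lemma 1 gives $E\|Z_+^\dagger\|^4\le C/\ell^2$. Independence and (F2) yield the first claim. The second follows from $\operatorname{tr}(BRB)\le\ell\zeta^2/2+\|B_-\|_F^2$.

**Step 3: variances.** Say that a random matrix $M$ has *type* $(\mu,\omega)$ if, for all unit vectors $u$ and $v$,
$$E\|Mv\|^2\le\mu^2,\qquad\operatorname{var}(u^TMv)\le\omega\mu^2 .$$
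In that case $\|EM\|\le\mu$. Conditioning on the right-hand factor shows that a product of independent matrices of types $(\mu_1,\omega_1)$ and $(\mu_2,\omega_2)$ has type $(\mu_1\mu_2,\omega_1+\omega_2)$.

We have $dR=-RB(dZ^TZ+Z^TdZ)BR/\ell$ and $\|ZBR^{1/2}\|\le\sqrt\ell$. For any fixed $u$ and $v$, the gradient of $u^TRv$ with respect to $Z$ thus has norm at most
$$2\zeta\,\|R^{1/2}u\|\,\|R^{1/2}v\|/\sqrt\ell .$$
By (F3) and (A.10), both $\operatorname{var}(u^TRv)$ and $\operatorname{var}(u^TRBv)$ are at most $C/\ell$ for unit vectors. With (A.8) and (A.9), this shows that $A$ has type $(1,C/\ell)$ and $D$ has type $((1+L^{-1})^{1/2},C/\ell)$.

For independent $D$ and $S$, and unit vectors $u$ and $v$,
$$E(v'^TBRBv')\le E\zeta^2+2E\operatorname{tr}(BRB)/n_1\le C .$$
Thus $E\|DSv\|^2\le C$ by (A.9). Conditioning first on $(Z,v')$ and then on $Z$ gives
$$\operatorname{var}(u^TDSv)\le\frac{E(v'^TBRBv')}{L\ell}+\frac{2E\zeta^2}{n_1}+\operatorname{var}(u^TRBv)\le\frac C\ell .$$
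So $DS$ has type $(C,C/\ell)$, however large $\|\Sigma\|$ may be.

Using independent copies $A_1,\dots,A_{L-1}$ of $A$, define
$$T=(I+A_1+A_2A_1+\dots+A_{L-1}\cdots A_1)\,DS .$$
By Minkowski's inequality, $T$ has type $(CL,CL/\ell)$.

**Step 4: means.** The law of $Z$ is unchanged by changing the signs of its columns. Hence $ED=ER$ is diagonal, say $\operatorname{diag}(\rho_a)$, with $\rho_0=1$. Summing a geometric series gives
$$ET=\operatorname{diag}(f_a),\qquad f_a=B_a\{1-(1-\rho_a)^L\},$$
and $0\le f_a\le\|ET\|\le L^2$. For an absolute constant $C_1$,
$$(1+B_a^2)^{-1}\le\rho_a\le1,\qquad B_a^2\rho_a\le E\zeta^2\le C_1. \tag{A.11}$$
The first inequality follows from $R_{aa}\ge1/(R^{-1})_{aa}$ and Jensen's inequality.

**Step 5: the bound.** With independent copies of $D$ and $T$, form
$$v_j=T_j\cdots T_1D_L\cdots D_1b,\qquad 0\le j\le m .$$
Let $\hat M_j$ be the average of $y\,v_j^Tz$ over $n_1$ final observations. In all we have used $O(mLn_1)=o(n)$ observations. Given $v_j$, the average has mean $b^Tv_j$ and variance at most $2\|v_j\|^2/n_1$. Steps 3 and 4 therefore give
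$$E\hat M_j=\sum_{a=0}^pb_a^2\rho_a^Lf_a^j,\qquad\operatorname{var}(\hat M_j)\le C(CL)^{2j}L^6/n .$$

Put $\varepsilon_j=L^{2j+4}/\sqrt n$. By Chebyshev's inequality, with probability at least $1-C/L^2$,
$$|\hat M_j-E\hat M_j|\le\varepsilon_j\qquad(0\le j\le m). \tag{A.12}$$
For a real polynomial $r$ with $r(0)=1$ and degree at most $m/2$, write $r^2=\sum r_jx^j$. Define
$$U=\inf_r\sum_j\big(r_j\hat M_j+|r_j|\varepsilon_j\big).$$
On the event (A.12), the expression being minimized lies between $G(r)$ and $G(r)+2\sum|r_j|\varepsilon_j$, where
$$G(r)=\sum_{a=0}^pb_a^2\rho_a^L\,r(f_a)^2 .$$
The term $a=0$ equals $\tau^2$ and the others are nonnegative. Hence $U\ge\tau^2$.

**Step 6: comparison with PLS.** Let $1<N\le n/\log^{25}n$. For large $n$ we have $\ell_0/(2N)\ge L^8$. By (4.1) and (A.7), it follows that $s_N\ge L^3s$.

Let $r_*$ be the polynomial of Proposition 1(ii), and take $r(x)=r_*(xs/s_N)$. Its degree $k$ is at most $m/2$ by Proposition 1(i). With $\varrho=L^2s/s_N\le1/L$,
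$$\sum|r_j|L^{2j}=\|r_*^2\|_\varrho\le e^2(k+1)\sqrt N\le L\sqrt N .$$
Consequently $\sum|r_j|\varepsilon_j\le L^5\sqrt{N/n}=o(1/\log n)$. Also, $r^2$ and its derivative are bounded in absolute value by $n$ on $[0,L^2]$.

We bound the terms of $G(r)$ using (A.11). If $B_a^2>2C_1$, then $\rho_a\le1/2$, and the term is at most $b_a^22^{-L}n$. If $B_a^2\le2C_1$, then $\lambda_a\le s_N$ and $|f_a-B_a|\le Ce^{-L/C}$. The term is then at most
$$b_a^2\{r_*(\lambda_a/s_N)^2+Cne^{-L/C}\}.$$
Summing gives $G(r)\le V(N)+Cne^{-L/C}$. Thus $U\le V(N)+1/\log n$ for large $n$. The events (A.7) and (A.12) do not depend on $N$, and all bounds are uniform over $\mathcal P$. ∎

### A.6. Proof of Corollary 1

For $s\ge1/c$, the eigenvalues in $[c,1/c]$ contribute an amount of order $p/s^2$ to $\mathcal N(s)$. The others contribute at most $\sqrt n$. Hence $s_N$ has order $\sqrt{p/N}=p^{(1-\gamma)/2+o(1)}$.

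Put $\theta=p^\delta/c$. For large $p$ we have $\theta<s_N<\sqrt p$. So $\tau_k^2(s_N)=\tau_k^2$, and the positive atoms of $\nu_{s_N}$ lie in $[c^2\theta,\theta]$. For fixed $j$,
$$\sqrt N\,(\theta/s_N)^{2j}=p^{(k_*-j)(1-\gamma-2\delta)+o(1)}. \tag{A.13}$$

For (ii), we have $h_{k+1}^2\le\theta^{2k+2}$, and (A.13) tends to zero at $j=k+1$. Thus $k(N)\le k$ eventually.

For (i), there is nothing to prove if $k(N)\ge k$ or $V(N)=\tau^2$. Otherwise let $j=k(N)+1\le k$. The stopping rule and (A.13) give $h_j^2=o(\theta^{2j})$. Since $\tau^2\pi_j(0)^2\le h_j^2$, the smallest zero of $\pi_j$ is $o(\theta)$.

Let $r(x)=\prod(1-x/x_i)$, taken over the zeros $x_i\ge c^2\theta/2$ of $\pi_j$. Its degree is at most $j-1=k(N)$. On $[c^2\theta,\theta]$ we have $|\pi_j|\ge(c^2\theta/2)^j|r|$. Therefore
$$V(N)\le\tau^2+(c^2\theta/2)^{-2j}h_j^2=\tau^2+o(1)\le\tau_k^2+o(1).$$

The final assertions follow from Theorems 1 and 2, since the statistic of Theorem 1 is invariant and honest at level $0$. ∎
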